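# Exact rank-one tensor completion by incomplete HOOI from zero filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incomplete higher-order orthogonality iteration (iHOOI) computes a truncated HOSVD of a tensor with missing values. Its known convergence theory concerns stationarity of limit points. It does not say whether the imputed values stay bounded or whether they are correct.

We determine what iHOOI computes in multilinear rank $(1,\ldots,1)$ when the missing values are first set to zero and the signs of the data and of the start are compatible. On every sampling pattern the iterates converge, and on exact data a combinatorial closure rule decides whether they recover the tensor. A relative entropy argument gives a polynomial iteration bound that is independent of the pattern and tolerates noise.

Consequently, iHOOI completes every positive rank-one tensor from every pattern that determines it. For arbitrary signs, we show that iHOOI started from the HOSVD completes any given $m\times\cdots\times m$ rank-one tensor of order $N\ge3$ without zero entries from $O(m^{N/2})$ random entries, with probability as close to one as desired. There is no logarithmic factor and no incoherence assumption, and the order $m^{N/2}$ is sharp for this start. For matrices of any higher rank, one missing entry can defeat the method.

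## 1. Introduction

The higher-order singular value decomposition (HOSVD) [7] describes a tensor by a small core and one subspace for each mode. For a tensor $Y\in\mathbb R^{m_1\times\cdots\times m_N}$ known only on an index set $\Omega$, Xu [21] formulated the incomplete HOSVD problem

$$
\min_{C,A}\ \tfrac12\|\mathcal P_\Omega(C\times_1A_1\cdots\times_NA_N-Y)\|_F^2,\qquad A_n^\top A_n=I,\quad A_n\in\mathbb R^{m_n\times r_n},\tag{1.1}
$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. His algorithm, iHOOI, alternates between one sweep over the factors and one imputation of the missing values. It uses no step size, penalty or trimming.

The simplest way to run it is to fill the missing values with zeros. We ask *for which tensors and patterns this returns the underlying tensor*. Guarantees for nonconvex completion usually assume that the tensor is incoherent and the pattern random, so that a corrected spectral estimate is close to the truth. Without these assumptions the zero-filled tensor can be a very poor estimate. We show that in rank one its accuracy is irrelevant to recovery: only the signs and the support of the start matter.

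### 1.1. Related work

We discuss convergence results first and recovery results second.

**Convergence of HOOI and iHOOI.** Under a singular value gap condition, Xu [21] proves that finite limit points of iHOOI are stationary. He also proves that the optimality residual tends to zero if the imputed values are bounded. In rank one the gap condition is automatic, but boundedness is not. Problem (1.1) may have no minimizer and is NP-hard already for rank-one matrices [10], and nonconvex completion algorithms can diverge [18]. For complete data, Uschmajew [19] proves convergence in rank one by the Łojasiewicz method [1]. We use that method with a new one-sided inequality that holds on an unbounded set.

**Rank-one completion.** Exact rank-one completion reduces to linear systems for the signs and logarithms of the factors. Algebraic methods therefore solve it, and they need far fewer than $m^{N/2}$ random entries; see [11, 13], and also [22]. Semidefinite relaxations succeed for all connected matrix patterns [6], and for tensors under propagation conditions related to our closure rule [5].

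The results for least squares iterations on arbitrary patterns that we know of concern matrices. Alternating minimization on positive matrices takes polynomial time if the pattern has bounded degree and logarithmic diameter [9], and its asymptotic rate on general graphs is estimated in [14]. Projected and exponentiated gradient methods are analyzed in [15]. The fact that positivity excludes spurious solutions for rank-one matrices appears in [8, 15].

**Completion from random entries.** Spectral and nonconvex methods handle incoherent tensors, also of higher rank, from $m^{N/2}$ entries times a power of $\log m$ [4, 16, 20]. They delete or rescale the diagonal of the Gram matrix of an unfolding. A non-backtracking method removes the logarithms for weak recovery [17]. The order $m^{N/2}$ is believed to be the limit for efficient noise-tolerant methods [2].

### 1.2. Contributions

Our results are the following.

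- For data and starts with compatible signs, we prove that rank-one iHOOI converges on every pattern, with no boundedness assumption. For exact data we identify the limit (Theorem 3.1).
- We bound the residual after $k$ iterations by a quantity that is polynomial in the size and dynamic range of the problem, uniformly over patterns and with noise allowed (Theorem 3.2).
- We deduce exact recovery of positive tensors of any order from every determining pattern. For matrices with arbitrary signs, we obtain recovery in polynomially many iterations from every connected pattern (Theorem 4.1).
- We show that the sample threshold of iHOOI with the uncorrected HOSVD start has order exactly $m^{N/2}$, whatever the coherence (Theorem 4.2). In rank one this removes both the logarithms and the incoherence assumption from the guarantees in [4, 16, 20].

The restriction to rank one cannot be dropped from the deterministic results (Proposition 4.1).

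### 1.3. Notation and preliminaries

Throughout, $N\ge2$, $m=\max_nm_n$ and $\Omega\neq\emptyset$. The letter $C$ denotes constants depending only on $N$. Products, quotients, logarithms and inequalities of tensors are entrywise. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. A *slice* is obtained by fixing one index, and a *mode-$n$ fiber* by fixing all indices except the $n$-th.

A tensor is *additive* if it has the form $h=h_1(i_1)+\cdots+h_N(i_N)$. Positive rank-one tensors are exactly the exponentials of additive tensors. By centering the range of each $h_n$ and adding the remaining constant to $h_1$, one can arrange that

$$
\textstyle\sum_n\|h_n\|_\infty=\|h\|_\infty.\tag{1.2}
$$

Let $\chi=\chi(\Omega)\in[1,\infty)$ be the least constant such that every additive $h$ agrees on $\Omega$ with an additive tensor of sup norm at most $\chi\|\mathcal P_\Omega h\|_\infty$. We call $\Omega$ *determining* if no nonzero additive tensor vanishes on it. This means that distinct positive rank-one tensors differ on $\Omega$, and in that case $\|h\|_\infty\le\chi\|\mathcal P_\Omega h\|_\infty$.

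A *box* is an index set $S_1\times\cdots\times S_N$. It is *closed* if no element of $\Omega$ has exactly one index $i_n$ outside its set $S_n$. The *closure* of a box is obtained by adjoining such indices as long as possible.

Let $H_n$ be the bipartite graph whose vertices are the mode-$n$ indices and the mode-$n$ fibers, with one edge for each element of $\Omega$. Suppose $Y>0$ on $\Omega$. For a subgraph $K$, let $\lambda(K)$ be the spectral norm of the mode-$n$ unfolding of $Y$ restricted to the edges of $K$. We use the Perron–Frobenius theorem in the following form. If $K$ is connected and has an edge, then $\lambda(K)$ is a simple singular value, its singular vectors can be taken positive on $K$, and deleting edges strictly decreases it.

We also use two facts of real algebraic geometry [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\tau>0$ has a convergent Puiseux expansion for small $\tau$.

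### 1.4. Outline

Section 2 describes the algorithm and its starts. Section 3 proves convergence and the iteration bound. Section 4 gives the recovery results, and section 5 concludes. A combinatorial lemma is proved in the appendix.

## 2. Algorithm

### 2.1. Incomplete HOOI in rank one

For $r_1=\cdots=r_N=1$, Algorithm 1 of [21] with zero filling reads as follows.

> **Algorithm 1.** Choose unit vectors $a_1^0,\ldots,a_N^0$ and set $Z^0=0$. For $k=0,1,\ldots$:
>
> 1. Put $X^k=\mathcal P_\Omega Y+\mathcal P_{\Omega^c}Z^k$.
> 2. For $n=1,\ldots,N$, let $g_n^k\in\mathbb R^{m_n}$ be the contraction of $X^k$ with $a_l^{k+1}$ for $l<n$ and $a_l^k$ for $l>n$. Put $a_n^{k+1}=g_n^k/\|g_n^k\|$.
> 3. Put $Z^{k+1}=\|g_N^k\|\,a_1^{k+1}\otimes\cdots\otimes a_N^{k+1}$.

The vector $a_1^0$ is never used.

### 2.2. Compatible starts

We call the data and the start *compatible* if $g_1^0\ne0$ and there are sign vectors $e_n\in\{\pm1\}^{m_n}$ such that

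$$
(e_1\otimes\cdots\otimes e_N)\,Y>0\ \text{ on }\Omega,\qquad e_na_n^0\ge0\ \text{ for }n\ge2.
$$

Nothing is required of the magnitudes of the data. There are two natural examples.

- The *constant start* uses constant positive vectors. It is compatible with all positive data.
- The *HOSVD start* takes $a_n^0$ to be a leading left singular vector of the mode-$n$ unfolding of $\mathcal P_\Omega Y$. In case of ties we take one supported on a single component of $H_n$. Suppose the data have the signs of a rank-one tensor without zero entries. By the Perron–Frobenius theorem, this start is then compatible unless $g_1^0=0$.

Algorithm 1 commutes with multiplication by $e_1\otimes\cdots\otimes e_N$ and with scaling. In the compatible case we may therefore assume

$$
y:=\min_\Omega Y>0,\qquad \|\mathcal P_\Omega Y\|=1,\qquad a_n^0\ge0\ \text{ for all }n.\tag{2.1}
$$

All iterates are then nonnegative.

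## 3. Convergence analysis

In this section the data and the start are compatible and satisfy (2.1).

### 3.1. First-order optimality conditions

For a rank-one tensor $Z$, define

$$
R=\mathcal P_\Omega(Y-Z),\qquad L=\|R\|^2,\qquad G=1-L,
$$

$$
\Gamma=\max\{\langle R,Zh\rangle:\ h\text{ additive},\ \|h\|_\infty\le1\}.
$$

Thus $G$ is the improvement in fit over the zero tensor, and $\Gamma$ measures the gradient of $L$ with respect to the logarithms of the factors.

A nonzero $Z$ is stationary for (1.1) when $R$ is orthogonal to every tensor obtained by changing one factor of $Z$. If the support of $Z$ is a closed box, this is equivalent to $\Gamma=0$.

Suppose $Z$ and $M$ are positive of rank one and $Y=M$ on $\Omega$. Then $t=\log(Z/M)$ is additive, and

$$
\langle R,Zt\rangle=-\sum_\Omega Z(Z-M)\log(Z/M).\tag{3.1}
$$

Every term of the sum is nonnegative, so $\Gamma=0$ forces $Z=M$ on $\Omega$. The difficulty is to show that the iterates reach such a point. Sublevel sets of $L$ may be unbounded, and entries could tend to zero or to infinity.

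### 3.2. Convergence result

We fix an iteration $k$, drop its index, and mark quantities at iteration $k+1$ with a prime. Write $Z=s\,a_1\otimes\cdots\otimes a_N$ and $\Delta=L-L'$. Put

$$
\sigma_0=\langle X,a_1\otimes\cdots\otimes a_N\rangle,\qquad \sigma_n=\|g_n\|,
$$

$$
U_0=Z,\qquad U_n=\sigma_n\,a_1'\otimes\cdots\otimes a_n'\otimes a_{n+1}\otimes\cdots\otimes a_N.
$$

Then $U_N=Z'$ and $\sigma_N=s'$. Since $\langle g_n,a_n\rangle=\sigma_{n-1}$, we have

$$
0\le\sigma_0\le\cdots\le\sigma_N,\qquad\langle a_n,a_n'\rangle=\sigma_{n-1}/\sigma_n.\tag{3.2}
$$

We begin with three lemmas.

**Lemma 3.1.** *Algorithm 1 is well defined, and*

$$
\sum_n\|U_n-U_{n-1}\|^2=s'^2-\sigma_0^2+(s-\sigma_0)^2=s'^2-s^2-2\langle R,Z\rangle\le\Delta.\tag{3.3}
$$

*For every function $h_n$ of the $n$-th index,*

$$
\langle R,U_nh_n\rangle=\langle U_n-Z,U_nh_n\rangle.\tag{3.4}
$$

*Moreover,*

$$
\Gamma\le(2+s)\sqrt{N\Delta},\tag{3.5}
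$$

*and for $k\ge1$,*

$$
0<\|Z^1\|^2\le G\le\sigma_0^2,\qquad \sigma_0/s'\ge\sqrt{G/G'}.\tag{3.6}
$$

*Proof.* The tensor $U_n$ is the orthogonal projection of $X$ onto the linear space obtained by varying its $n$-th factor. This space contains $U_{n-1}$. Hence the sum in (3.3) equals

$$
\|X-Z\|^2-\|X-Z'\|^2=s'^2-2s\sigma_0+s^2.
$$

Now (3.3) follows from $X-Z=R$ and $L'\le\|X-Z'\|^2$. In particular, $L_k$ is nonincreasing from $L_0=1$, and $\|U_n-Z\|\le\sqrt{N\Delta}$.

The same linear space contains $U_nh_n$, which gives (3.4). Therefore

$$
\langle R,Zh_n\rangle=\langle U_n-Z,(U_n-R)h_n\rangle.
$$

We have $\|R\|\le1$ and $\|U_n\|\le\|X\|\le1+s$. Summing over $n$ and using (1.2) gives (3.5).

At $k=0$, (3.3) gives $G_1\ge\|Z^1\|^2\ge\|g_1^0\|^2>0$. For every $k$,

$$
G\le\|X\|^2-\|X-Z\|^2=2s\sigma_0-s^2\le\sigma_0^2.
$$

By (3.2) and induction, no contraction vanishes. Finally, for $k\ge1$ we get $s'^2/\sigma_0^2\le1+\Delta/\sigma_0^2\le G'/G$. ∎

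The next lemma prevents slices from fading away. Let $\rho_{n,i}=s\,a_n(i)$ be the norm of the $i$-th slice of $Z$ in mode $n$. For $k\ge1$, set

$$
b=\tfrac12y\|Z^1\|,\qquad u_{n,i}=\min\{b,\sqrt G\,\rho_{n,i}\}\le\rho_{n,i}.
$$

**Lemma 3.2.** *Let $k\ge1$ and $w'=a_1'\otimes\cdots\otimes a_{n-1}'\otimes a_{n+1}\otimes\cdots\otimes a_N$. With $j$ denoting the indices outside mode $n$,*

$$
u_{n,i}'\ \ge\ \min\Big\{b,\ u_{n,i}+b\sum_{j:(i,j)\in\Omega}w_j'\Big\}\ \ge\ u_{n,i}.\tag{3.7}
$$

*The supports of $Z^1,Z^2,\ldots$ increase and eventually equal the closure of the support of $Z^1$.*

*Proof.* Let $w=\bigotimes_{l\ne n}a_l$ and $\hat\rho=\min\{\rho_{n,i},y/2\}$. Since $w_j\le1$, every entry of the slice satisfies

$$
X_{ij}\ge\hat\rho\,w_j+\tfrac y2\,\mathbf 1_{(i,j)\in\Omega}.
$$

By (3.2) and (3.6), $\langle w,w'\rangle=\sigma_0/\sigma_{n-1}\ge\sqrt{G/G'}$. Hence

$$
\rho_{n,i}'\ge g_n(i)\ge\hat\rho\sqrt{G/G'}+\tfrac y2\sum_{j:(i,j)\in\Omega}w_j'.
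$$

Multiplying by $\sqrt{G'}$ and using $G'\ge G\ge\|Z^1\|^2$ gives (3.7).

The tensor $X$ is positive exactly on the union of $\Omega$ and the support of $Z$. So the update of $a_n$ keeps its support, and adds precisely those indices that have an observed entry whose other indices lie in the current supports. This is the closure rule. ∎

The third lemma is a Łojasiewicz inequality on the whole noncompact set of positive rank-one tensors. It is asserted only above the given level.

**Lemma 3.3.** *For every $L_*\ge0$ there are $\alpha,\tau_0>0$ and $\theta\in(0,1)$ such that*

$$
\Gamma\ge\alpha(L-L_*)^\theta
$$

*for all positive rank-one $Z$ with $L_*<L<L_*+\tau_0$.*

*Proof.* The values of $L$ on positive rank-one tensors form a semialgebraic set. We may thus assume that $L_*+\tau$ is such a value for all small $\tau>0$, since otherwise the claim is vacuous.

Let $\varphi(\tau)$ be the infimum of $\Gamma$ on this level set. Select a semialgebraic curve $Z(\tau)$ of positive rank-one tensors with $L=L_*+\tau$ and $\Gamma\le\varphi(\tau)+\tau$. The Puiseux expansions of its entries give

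$$
\tau\frac{d}{d\tau}\log Z(\tau)=h+\xi(\tau),\qquad\|\xi(\tau)\|_\infty=O(\tau^\eta),
$$

for some $\eta\in(0,1)$, where $h$ is the tensor of leading exponents. The left side is additive, so $h$ and $\xi(\tau)$ are additive.

The observed entries of $Z(\tau)$ are bounded, so $h\ge0$ on $\Omega$. At an observed entry with $h>0$, the entry of $Z(\tau)$ tends to zero. The residual there is eventually positive, because $Y>0$. Thus $\langle R,Zh\rangle\ge0$ for small $\tau$, and

$$
\tau=\tau\frac{dL}{d\tau}=-2\langle R,Zh\rangle-2\langle R,Z\xi\rangle\le O(\tau^\eta)\,\Gamma.
$$

It follows that $\varphi(\tau)+\tau\ge2\alpha\tau^{1-\eta}$ for some $\alpha>0$ and all small $\tau$. This proves the claim with $\theta=1-\eta$. ∎

We can now state the convergence theorem.

**Theorem 3.1 (Global convergence).** *Let $\Omega$ be any pattern, and let the data and the start be compatible. Let $B$ be the closure of the support of $Z^1$. Then $Z^k$ converges to a stationary point $Z^*$ of (1.1) whose support is exactly $B$.*

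*If $Y$ agrees on $\Omega$ with a rank-one tensor $M$ without zero entries, then $Z^*=M$ on $\Omega\cap B$. In particular, if $M$ is the only real rank-one completion of the data, then $Z^k\to M$ if and only if $B$ is the whole index set.*

**Remark 3.1.** Observed zeros cannot be allowed. Take the example $\begin{pmatrix}1&?\\0&1\end{pmatrix}$ of [10], without normalization, and use the constant start. Then $L_1=3/4$. A stationary point with a zero factor entry has $L\ge1$. One without zero factor entries would fit all three observations, which is impossible. Since finite limit points are stationary [21], the iterates are unbounded.

*Proof.* By Lemma 3.2, for large $k$ the indices outside $B$ play no role. Discarding them changes $L$ by a constant and leaves $\Delta$ and $\Gamma$ unchanged. So Lemma 3.3, applied on $B$, holds for these iterates.

Let $L_k\downarrow L_*$. If the limit is attained, the sequence is eventually constant by (3.3). Otherwise, for a large $k_1$,

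$$
\sum_{k\ge k_1}\frac{\Delta_k}{\Gamma_k}\le\frac1\alpha\sum_{k\ge k_1}\frac{L_k-L_{k+1}}{(L_k-L_*)^\theta}\le\frac1\alpha\int_0^1x^{-\theta}\,dx<\infty.\tag{3.8}
$$

By (3.5), $\Gamma^2\le5N\Delta(1+s^2)$. Together with (3.3) and $\langle R,Z\rangle\le\Gamma$, this gives

$$
\log\frac{1+s'^2}{1+s^2}\le\frac{\Delta+2\Gamma}{1+s^2}\le\Delta+10N\frac\Delta\Gamma.
$$

The right side is summable, so $\|Z^k\|$ is bounded. Using (3.5) again,

$$
\|Z'-Z\|\le\sqrt{N\Delta}\le N(2+s)\,\Delta/\Gamma.
$$

Hence $Z^k$ converges, by (3.8).

By (3.7), the slices of $Z^*$ that meet $B$ are nonzero, so its support is $B$. By (3.5), $\Gamma(Z^*)=0$, so $Z^*$ is stationary. For exact data, apply (3.1) on $B$ with $|M|$ in place of $M$. ∎

### 3.3. Iteration bound

The preceding proof is not quantitative. To obtain a rate we use the relative entropy of the squared entries,

$$
D(Z)=\sum\big(Z^2\log(Z^2/M^2)-Z^2+M^2\big)\ \ge\ \|Z-M\|^2.
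$$

The sum runs over *all* entries, so $D$ controls the imputed values. Relative entropy is the classical Lyapunov function of mass action kinetics [12]. Here it decreases up to controlled errors.

**Theorem 3.2.** *Let $M$ be any positive rank-one tensor, and put $\varepsilon=\|\mathcal P_\Omega(Y-M)\|$. Suppose that $k_0\ge1$ and $\kappa\ge2$ satisfy*

$$
\min\{y,\ \|Z^1\|,\ \min M,\ \min Z^{k_0}\}\ge1/\kappa,\qquad\max\{\|M\|,\|Z^{k_0}\|\}\le\kappa.
$$

*Then, for every pattern $\Omega$ and every $k\ge1$,*

$$
L_{k_0+k}\le\kappa^C\big(k^{-1}+\varepsilon^2\big).\tag{3.9}
$$

*If $\varepsilon=0$, then for all $k\ge k_0$,*

$$
\|Z^k\|\le\kappa^C,\qquad L_{k+1}\le\big(1-\kappa^{-C}\chi^{-2}\big)L_k.\tag{3.10}
$$

*If in addition $\Omega$ is determining, then $\|Z^k-M\|\le\kappa^C\chi\sqrt{L_k}$ for these $k$.*

*Proof.* Write $A\lesssim A'$ for $A\le\kappa^CA'$. Since $L\le1$, we may assume $\varepsilon\le1$. Consider an iteration with index at least $k_0$, and put $t=\log(Z/M)$ and $T=1+\|t\|_\infty$.

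*Step 1: entrywise bounds.* By (3.7), $\rho_{n,i}\ge1/(2\kappa^2)$. Each entry of $Z$ equals $s^{1-N}\prod_n\rho_{n,i_n}$. Therefore

$$
Z\gtrsim s^{1-N},\qquad T\lesssim\log(2+s).\tag{3.11}
$$

By (3.3) and (3.6), $s\le\sigma_0+1$ and $\sigma_0\ge1/\kappa$. So the mode-$n$ slices of $U_{n-1}$, whose norms are $\rho_{n,i}\|U_{n-1}\|/s$, have norms $\gtrsim1$.

The quotient $U_n/U_{n-1}$ is constant on each such slice. By (3.3), it differs from $1$ by $\lesssim\sqrt\Delta$. Multiplying these quotients and using $\Delta\le1$ gives

$$
|U_n-Z|\lesssim\sqrt\Delta\,Z.\tag{3.12}
$$

*Step 2: the change of entropy.* We have

$$
D(Z')-D(Z)=2\langle Z'^2-Z^2,t\rangle+\sum\big(Z'^2\log(Z'^2/Z^2)-Z'^2+Z^2\big).
$$

The last sum is at most $\sum(Z'-Z)^2(1+Z'/Z)^2\lesssim\Delta$.

Decompose $t=\sum_nh_n$ as in (1.2). Since $Z'$ and $U_n$ have the same normalized $n$-th factor,

$$
|\langle Z'^2-U_n^2,h_n\rangle|\le(s'^2-\sigma_n^2)\|h_n\|_\infty\le\Delta\|h_n\|_\infty.
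$$

By (3.4),

$$
\langle U_n^2-Z^2,h_n\rangle=2\langle R,U_nh_n\rangle-\langle(U_n-Z)^2,h_n\rangle.
$$

We sum over $n$ and use (3.12) to replace $U_n$ by $Z$ in the first term. This yields

$$
D(Z')-D(Z)\le4\langle R,Zt\rangle+\kappa^CT\Big(\Delta+\sqrt\Delta\sum_\Omega|R|Z\Big).\tag{3.13}
$$

*Step 3: dissipation.* Let $\omega=Zt/(Z-M)$, with value $1$ where $Z=M$. Elementary bounds on $x\log x/(x-1)$ give $\min\{1,Z/M\}\le\omega\le T$. Put $Q=\sum_\Omega\omega R^2$. Then

$$
\langle R,Zt\rangle=\sum_\Omega\omega R\,(Y-M-R)\le-\tfrac12Q+\tfrac12T\varepsilon^2.
$$

Also $Z^2/\omega\le Z^2+ZM$, and both $\|\mathcal P_\Omega Z\|$ and $\|\mathcal P_\Omega M\|$ are at most $2$. By the Cauchy–Schwarz inequality, $\sum_\Omega|R|Z\le\sqrt{8Q}$. Inserting these bounds into (3.13) and absorbing the mixed term gives

$$
D(Z')-D(Z)\le-Q+\kappa^CT^2(\Delta+\varepsilon^2).\tag{3.14}
$$

*Step 4: summation.* Suppose $k\varepsilon^2\le1$, and let $S$ be the largest norm among $Z^{k_0},\ldots,Z^{k_0+k}$. We have $D(Z^{k_0})\lesssim1$ and $\sum_l\Delta_l\le1$. So (3.11) and (3.14) give, for $j\le k$,

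$$
\|Z^{k_0+j}-M\|^2+\sum_{l<j}Q_{k_0+l}\lesssim\log^2(2+S).
$$

It follows that $S\lesssim1$. Then (3.11) gives $\omega\gtrsim1$, hence $Q\gtrsim L$, and so $kL_{k_0+k}\lesssim1$. For $k>\varepsilon^{-2}$, use monotonicity of $L$ and the bound at $\lfloor\varepsilon^{-2}\rfloor$. This proves (3.9).

If $\varepsilon=0$, these bounds hold for all iterations, and $\|\mathcal P_\Omega t\|_\infty\lesssim\sqrt L$. By (3.5),

$$
L\lesssim Q=-\langle R,Zt\rangle\le\chi\,\Gamma\,\|\mathcal P_\Omega t\|_\infty\lesssim\chi\sqrt{\Delta L}.
$$

This gives (3.10). If $\Omega$ is determining, then

$$
\|Z-M\|\le\|t\|_\infty(\|Z\|+\|M\|)\lesssim\chi\sqrt L.\qquad∎
$$

## 4. Recoverability

In sections 4.1 and 4.2, $Y=M$ is a rank-one tensor without zero entries, $\beta=\max|M|/\min|M|$ is its dynamic range, and $\delta\in(0,1)$. In the proofs we change signs and scale so that $M>0$ and $\|\mathcal P_\Omega M\|=1$. The entries of $M$ then lie in $[\beta^{-1}m^{-N/2},\beta]$.

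### 4.1. Arbitrary patterns

**Theorem 4.1.**

1. *Let $M>0$, and suppose every slice has an observed entry. From the constant start,*
$$
\|\mathcal P_\Omega(Z^k-M)\|^2\le(m\beta)^C\,k^{-1}\|\mathcal P_\Omega M\|^2.
$$
*If $\Omega$ is determining, then $\|Z^k-M\|\le\delta\|M\|$ for $k\ge(m\beta)^C\chi^2\log(2\chi/\delta)$.*
2. *Let $M$ have arbitrary signs. Suppose that for each $n$ all mode-$n$ indices lie in one component of $H_n$. Then $Z^k\to M$ from the HOSVD start.*
3. *If $N=2$ in part 2, then $\|Z^k-M\|\le\delta\|M\|$ for $k\ge(m\beta)^C\log(2/\delta)$.*

**Remark 4.1.** The conditions for recovery in parts 1 and 3 are necessary for any method. For matrices, the condition says that the bipartite graph of observed entries is connected.

*Proof.* For part 1, in the first sweep we have $\|g_n\|\le1$. Each coordinate of $g_n$ is at least $y$ times a product of $N-1$ current factor entries. Hence all entries of $Z^1$ are at least $(m\beta)^{-C}$, and Theorem 3.2 applies with $k_0=1$.

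For part 2, the starting vectors are positive and every slice has an observed entry, so $Z^1>0$. If an additive $h$ vanishes on $\Omega$, then $h_n$ takes equal values at indices adjacent to the same fiber. Each $h_n$ is therefore constant, and $h=0$. Thus $\Omega$ is determining, and Theorem 3.1 gives $Z^k\to M$.

For part 3, every entry of an additive matrix is an alternating sum of observed entries along a path, so $\chi\le2m$. The singular vectors may have exponentially small entries. We show that the iteration repairs this in polynomial time.

Since $y\le\|Z^1\|\le1$, we have $y^2/2\le b\le1/2$. At $k=1$, some row has $u\ge u_*:=b/\sqrt m$. Put $k_0=\lceil(8m/b)^2\rceil$. For $k\le k_0$,

$$
\|Z^k\|\le\sum_{l<k}\sqrt{2\Delta_l}\le\sqrt{2k_0}.
$$

Once a row or column has $u\ge u_*$, its normalized factor entry therefore stays at least $u_*/\sqrt{2k_0}$ up to iteration $k_0$. By (3.7), each of its neighbors reaches $u\ge u_*$ within $\lceil\sqrt{2k_0}/b\rceil$ further iterations.

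Since $1+2m\lceil\sqrt{2k_0}/b\rceil\le k_0$, all rows and columns have $u\ge u_*$ at iteration $k_0$. Thus $\min Z^{k_0}\ge u_*^2/\sqrt{2k_0}$, and Theorem 3.2 applies with $\kappa\le(m\beta)^C$. ∎

### 4.2. Random patterns

Let $N\ge3$ and $m_1=\cdots=m_N=m$. Each entry is observed independently with probability

$$
p=c\,m^{-N/2},
$$

so the expected sample size is $c\,m^{N/2}$.

For bounded $c$ the graphs $H_n$ are typically disconnected, and a leading singular vector may be concentrated on a few heavy slices. The following lemma shows that its support is nevertheless usually the largest component, whatever the weights. It is proved in Appendix A.

**Lemma 4.1.** *Fix $M>0$, a mode $n$ and $F>0$. Consider the event that $H_n$ has a component with more than $5m/6$ indices and at least $F$ fibers, and that another component $K$ satisfies $\lambda(K)=\lambda(H_n)$. This event has probability at most $1/(pF)$.*

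**Theorem 4.2.** *Fix $N\ge3$ and let $m\to\infty$. The following statements hold uniformly in $M$.*

1. *If $c\ge2^{N+1}N$, then with probability at least $1-10(N-1)/c^2-o(1)$, Algorithm 1 with the HOSVD start converges to $M$. On the same event, if each starting vector is replaced by its normalized sign vector, then $\|Z^k-M\|\le\delta\|M\|$ for $k\ge(m\beta)^C\log(2/\delta)$.*
2. *If $c\le1-\gamma$ for a fixed $\gamma\in(0,1)$, then with probability $1-o(1)$ the HOSVD start fails. Either $g_1^0=0$, or all iterates are supported in a box with $O(\log m)$ indices.*

**Remark 4.2.** For the unmodified start, part 1 asserts convergence in exact arithmetic and gives no polynomial iteration bound. Entries of the singular vectors that carry the correct signs can be very small. In the modified start we use $\operatorname{sign}0=0$.

*Proof of part 1.* First suppose $c\le\log m$, so that $pm\le1$ for large $m$. Consider a set of $j\le m/2$ mode-$n$ indices. A given fiber is adjacent both to this set and to its complement with probability at least $(pj/2)(pm/4)$. Hence the set is disconnected from its complement with probability at most

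$$
e^{-c^2j/8}.\tag{4.1}
$$

Put $d=pm^{N-1}\ge c\sqrt m$ and $q=2^NNm/d\le\frac12m^{2-N/2}$. With probability $1-o(1)$, the following three properties hold.

(a) *Each $H_n$ has a component, called its giant, with more than $5m/6$ indices.* Otherwise some union of components has between $m/6$ and $m/2$ indices. By (4.1), this has probability at most $2^me^{-c^2m/48}$ in each mode.

(b) *Every slice has at least $d/2$ observed entries, and every fiber has at most four.* The failure probability is at most $Nme^{-d/8}+Nm^{N-1}(pm)^5=o(1)$.

(c) *Given sets of at least $5m/6$ indices in any $N-1$ modes, all but at most $q$ indices of the remaining mode have an observed entry whose other indices lie in these sets.* A violation gives an unobserved box with at least $q(m/2)^{N-1}$ entries. There are at most $2^{Nm}$ boxes, and each such box is unobserved with probability at most $e^{-2Nm}$.

By (a) and (b), each giant has at least $pm^N/10$ fibers. Apply Lemma 4.1 in modes $2,\ldots,N$. Outside an event of probability $10(N-1)/c^2$, each of $a_2^0,\ldots,a_N^0$ is positive on the indices of its giant and zero elsewhere.

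By (c), the start is compatible, and each vector produced in the first sweep has at most $q$ zero entries. If $N\ge4$, then $q<1$. If $N=3$, at most $8q\le4\sqrt m<d/2$ observed entries of a slice involve such a zero in another mode, by (b). In both cases, during the second sweep every index has an observed entry whose other indices lie in the current supports. Thus $Z^2>0$.

Next let $h$ be additive with $\|\mathcal P_\Omega h\|_\infty\le1$. Each $h_n$ varies by at most $2m$ on its giant. By (c), some observed entry has all its indices in the giants. After shifting constants among the $h_n$, we therefore have $|h_n|\le2m+1$ on the giants.

Each of the $2N$ updates in the first two sweeps extends this bound to the new support, at the cost of a factor $N$. Hence $\|h\|_\infty\le Cm$. So $\Omega$ is determining and $\chi\le Cm$. Theorem 3.1 now gives $Z^k\to M$.

The start by sign vectors produces the same supports, and its nonzero entries are at least $m^{-1/2}$. In the first two sweeps $\|g_n\|\le2$, and each positive coordinate of $g_n$ is at least $y$ times a product of $N-1$ positive factor entries. So Theorem 3.2 applies with $k_0=2$ and $\kappa\le(m\beta)^C$.

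Finally, suppose $c\ge\log m$. At $c=\log m$, (4.1) and a union bound show that, with probability $1-o(1)$, all indices lie in one component in every mode. This property is monotone in $p$. When it holds, all supports are full from the start, and the preceding conclusions follow without (b), (c) or Lemma 4.1.

*Proof of part 2.* Explore a component of $H_n$ from an index. The number of new indices reached from each explored index is dominated by a random variable $\zeta$ with

$$
\mathbb Ez^\zeta\le\exp\big(pm^{N-1}(e^{pm(z-1)}-1)\big)\le e^{(1-\gamma)(z-1)}
$$

for fixed $z>1$ and large $m$. Take $z=1/(1-\gamma)$. By the Chernoff bound, the component has more than $j$ indices with probability at most $((1-\gamma)e^\gamma)^j$. Since $(1-\gamma)e^\gamma<1$, with probability $1-o(1)$ the supports of the starting vectors contain at most $v=O(\log m)$ indices in total.

If $g_1^0\ne0$, all later supports lie in the closure of the box formed by these supports. Were the closure process to reach $4v$ indices, those indices would span at least $3v$ observed entries. The probability that any such set exists is at most

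$$
(Nm)^{4v}\big((4v)^Np\big)^{3v}\le\big(N^4(4v)^{3N}m^{4-3N/2}\big)^v=o(1).\qquad∎
$$

### 4.3. Higher rank

For rank $r\ge2$, iHOOI replaces each normalized contraction by the $r$ leading left singular vectors of the contracted unfolding [21]. Theorem 4.1 has no analogue there, even for positive matrices.

**Proposition 4.1.** *Let $r\ge2$, and let only the $(1,1)$ entry of an $(r+1)\times(r+1)$ matrix be missing. There is a nonempty open set of data, including entrywise positive data, that have a unique completion of rank $r$ but for which iHOOI with zero filling and the SVD start does not converge to it.*

*Proof.* For large $\mu$, consider

$$
X(x)=\begin{pmatrix}x&1&\sqrt{20\mu}\\1&1&0\\\sqrt{20\mu}&0&\mu\end{pmatrix}\oplus\mu I_{r-2}.
$$

The Schur complement of the trailing block $\mu I_{r-1}$ is $S(x)=\begin{pmatrix}x-20&1\\1&1\end{pmatrix}$. So the unique completion of rank $r$ has $x=21$.

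By block inversion, as $\mu\to\infty$,

$$
\sigma_{\min}(X(x))\to\sigma_{\min}(S(x))=\tfrac12\Big(x-19+\sqrt{(21-x)^2+4}\Big)
$$

uniformly on $[0,19]$. The limit is below $1.05$ at $x=0$ and above $1.19$ on $[16,19]$.

Fix a large $\mu$. For all nearby data, $\sigma_{\min}(X(0))<1.1$, while $\sigma_{\min}(X(x))>1.1$ on $[16,19]$, and the unique completion has $x>20$.

The SVD start gives $\|X^0-Z^1\|<1.1$. Neither a sweep nor an imputation increases the distance, so

$$
\|X^k-Z^{k+1}\|\le\|X^k-Z^k\|\le\|X^{k-1}-Z^k\|<1.1.
$$

Thus the imputed value never lies in $[16,19]$, and it moves by less than $1.1$ in each iteration. Starting from $0$, it stays below $16$. ∎

## 5. Conclusions

In rank one, iHOOI with zero filling converges on every pattern when the signs are compatible, and its success on exact data is decided by supports alone. The proofs rest on a lower barrier for slice norms, a one-sided Łojasiewicz inequality and a relative entropy estimate. They give exact recovery of positive tensors from all determining patterns, and of signed tensors from order $m^{N/2}$ random entries without incoherence.

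We have not determined the success probability for $c$ slightly above one, nor the running time of the unmodified HOSVD start for $N\ge3$. In higher rank, Proposition 4.1 shows that positivity and unique completability no longer suffice.

## Appendix A. Proof of Lemma 4.1

Call a pattern *bad* if it belongs to the event in the lemma, and call its large component the giant. We map bad patterns injectively to other patterns by adding one edge.

**Choice of an attachment point.** Let $K$ be a component that has an edge. Deleting a bridge of $K$ leaves two connected *sides*. Call a side $S$ *dominant* if it contains the endpoint of the bridge that is an index, and if $\lambda(S)>\lambda(K\setminus S)$.

Two dominant sides $S,\tilde S$ cannot be disjoint, since that would give

$$
\lambda(S)>\lambda(K\setminus S)\ge\lambda(\tilde S)>\lambda(K\setminus\tilde S)\ge\lambda(S).
$$

We claim that some index $v$ of $K$ lies in every dominant side. If there is no dominant side, any index will do. Otherwise take a minimal dominant side $S$, and let $v$ be the index endpoint of its bridge $e$.

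Suppose a dominant side $\tilde S$ misses $v$. Its bridge differs from $e$, so it misses both endpoints of $e$. Being connected, it lies in one side of $e$. It is then either strictly contained in $S$ or disjoint from $S$, and both are impossible. This proves the claim.

**The injection.** For each bad $\Omega$, fix a component $K$ other than the giant with $\lambda(K)=\lambda(H_n)$, and fix $v\in K$ as above. For each fiber $f$ of the giant, add the edge $e=(v,f)$. We show that the map $(\Omega,f)\mapsto\Omega\cup\{e\}$ is injective.

Suppose $\Omega\cup\{e\}=\tilde\Omega\cup\{\tilde e\}$ with $e\ne\tilde e$. In the resulting graph, $e$ and $\tilde e$ are bridges of the unique component with more than $5m/6$ indices. Their small sides are $K$ and $\tilde K$, and each has fewer than $m/6$ indices. Sides of two bridges are disjoint, nested, or together cover the component. The last case is excluded by size.

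If $K$ and $\tilde K$ are disjoint, then $\tilde K$ is a proper subgraph of the giant of $\Omega$. Hence $\lambda(\tilde K)<\lambda(K)$. By symmetry the reverse inequality also holds, a contradiction.

If they are nested, say $\tilde K\subset K$, then $\tilde e$ is a bridge of $K$, and $\tilde K$ is the side containing its index endpoint. The other side $K\setminus\tilde K$ is a proper subgraph of the giant of $\tilde\Omega$, so $\lambda(K\setminus\tilde K)<\lambda(\tilde K)$. Thus $\tilde K$ is dominant in $K$ and contains $v$. But then $e$ is a second edge leaving $\tilde K$, again a contradiction.

Each bad pattern has at least $F$ images, and each image has at least $p$ times its probability. Injectivity gives $pF\,\mathbb P(\text{bad})\le1$. ∎
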